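# Closed Form Estimation for Probabilistic Feature Based Grammars

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A probabilistic context-free grammar (PCFG) is trained by counting. The maximum-likelihood (ML) estimate of the probability of a rule is the number of times the rule is used in the corpus, divided by the number of times its left side occurs. No normalizing constant is computed and no equation is solved.

Feature based grammars describe dependencies that context-free grammars miss, and their probabilistic versions are Gibbs distributions. Abney [1] showed that for these grammars the relative frequencies of the rules no longer give the right estimate. Chi [2] proposed two consistent schemes, one of ML type and one of pseudo-likelihood (PL) type, in which the normalization runs only over the parses of the observed sentences. Johnson et al. [17] put the second scheme into practice. All these methods rely on numerical optimization. But the failure of one counting formula does not exclude another. It is natural to ask exactly which Gibbs models have an estimate in closed form, meaning a rational function of the counts.

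The same question has been studied in algebraic statistics, as the classification of log-linear models of ML degree one, and in geometric modeling, as the classification of toric patches with rational linear precision (Garcia-Puente and Sottile [12]). Huh [16] and Duarte et al. [9] determined the shape that a rational estimate must have, but their description does not say which Gibbs models possess one. That has been settled for undirected graphical models (Geiger et al. [13]), for two-way quasi-independence models (Coons and Sullivant [5]), and for models with two parameters (Graf von Bothmer et al. [14]). Davies et al. [7] constructed families of examples with more parameters. To our knowledge, the classification has been open in every dimension greater than two.

We give the classification in all dimensions. *A Gibbs model on a finite set has a rational ML estimate if and only if it is equivalent to the family of all PCFGs on some non-recursive context-free grammar.* The features and the positive reference weights are arbitrary, and the grammar has no tied parameters. Thus every closed form estimate of such a model is a relative frequency estimate. It follows that the polytopes with rational linear precision are exactly the Nakajima polytopes, and that a conjecture of Clarke and Cox [4] is true.

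The main step is to show that the partition function, with repeated factors removed, is linear in a suitable variable. This variable is the first choice made by the grammar. We find it by computing the self-intersection number of the positive orthant in twisted homology and locating the zeros of that number.

In §2 we translate the question into one about polynomials, and in §3 we answer it. The main result, Proposition 7, is in §4, where we also show that it fails for ML estimation on infinite sets. In §5 we prove that for PL estimation the classification holds for infinite languages as well.

## 2 Gibbs Distributions and Context-Free Grammars

Let $\Omega$ be a finite set of parses, $w(\omega)>0$ a reference weight, and $f:\Omega\to\mathbf R^N$ a vector of features. The Gibbs model is the family

$$p_\lambda(\omega)=\frac{w(\omega)e^{\lambda\cdot f(\omega)}}{\sum_{\omega'}w(\omega')e^{\lambda\cdot f(\omega')}},\qquad \lambda\in\mathbf R^N. \tag{1}$$

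Given positive counts $u=(u(\omega))$, the ML estimate $\hat p_u$ is the unique member of (1) under which the mean of $f$ is $\sum u(\omega)f(\omega)/\sum u(\omega)$. We call the estimate *rational* if each $\hat p_u(\omega)$ is a rational function of $u$. By homogeneity and continuity, it does not matter whether the counts are integers or real numbers.

The conditional distribution of $\omega$ given $f$ does not involve $\lambda$, so estimation depends only on the distributions of $f$. Two models are *equivalent* if an affine bijection between the affine hulls of their feature values carries one set of feature distributions onto the other. Rationality is preserved by equivalence.

For a context-free grammar without useless symbols, the proper PCFGs with positive rule probabilities form the Gibbs model on derivations whose features are the counts of all the rules (Chi [3]). We call it the PCFG model of the grammar.

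One kind of grammar will be enough. A *triangular grammar* has nonterminals $A_1,\dots,A_d$, each with two rules,

$$A_j\to \mathtt a_j\,\alpha_j,\qquad A_j\to \mathtt b_j\,\beta_j,$$

where $\mathtt a_j,\mathtt b_j$ are terminals and $\alpha_j,\beta_j$ are strings, possibly empty, in $A_1,\dots,A_{j-1}$. The start symbol rewrites as a fixed string $\kappa$ in $A_1,\dots,A_d$. We identify a string with its vector of symbol counts.

Let $X_j$ be the number of times a derivation uses the first rule of $A_j$. The number of occurrences of $A_j$ is

$$M_j=\kappa_j+\sum_{i>j}\big(\alpha_{ij}X_i+\beta_{ij}(M_i-X_i)\big), \tag{2}$$

an integer affine function of $X_{j+1},\dots,X_d$. The sum of $x^X=\prod x_j^{X_j}$ over all derivations is $z^\kappa$, where

$$z_j=x_jz^{\alpha_j}+z^{\beta_j},\qquad j=1,\dots,d. \tag{3}$$

The distribution $x^X/z^\kappa$ is the PCFG which gives the first rule of $A_j$ probability $\theta_j=x_jz^{\alpha_j}/z_j$. Solving successively for $x_1,\dots,x_d$ shows that $x\mapsto\theta$ is a bijection from $\Delta=(0,\infty)^d$ onto $(0,1)^d$.

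We now attach an invariant to a nonzero Laurent polynomial $Z(x_1,\dots,x_d)$. Put

$$T=(\mathbf C^*)^d,\qquad U=\{x\in T:Z(x)\ne0\},\qquad \delta(Z)=(-1)^d\chi(U),$$

where $\chi$ is the Euler characteristic. We call $\delta(Z)$ the *degree*. Huh [15] proved that on a smooth closed $d$-dimensional subvariety of a torus, a monomial with general complex exponents has $(-1)^d\chi$ critical points. Embed $U$ by $(x,Z)$ and take the monomial $x^mZ^{-k}$. We see that $\delta(Z)$ is the number of points in a general fiber of the mean map

$$\mu(x)=\Big(x_1\frac{\partial\log Z}{\partial x_1},\dots,x_d\frac{\partial\log Z}{\partial x_d}\Big).$$

**Proposition 1.** Suppose the ML estimate of (1) is rational. Then the differences $f(\omega)-f(\omega')$ generate a lattice in their real span. Identify this lattice with $\mathbf Z^d$, translate $f$ into it, and let $Z(x)=\sum w(\omega)x^{f(\omega)}$. Then $\delta(Z)=1$.

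**Proof.** Let $V\subset\mathbf R^\Omega$ be spanned by $1,f_1,\dots,f_N$. Factor $\hat p_u(\omega)=c_\omega\prod_g g(u)^{n_g(\omega)}$ into distinct real irreducible polynomials $g$. For general $u$ and $u'$,

$$\log\hat p_u-\log\hat p_{u'}=\sum_g\big(\log|g(u)|-\log|g(u')|\big)\,n_g\in V.$$

The functions $\log|g|$ are linearly independent modulo constants, as the poles of their differentials show. So every $n_g$ belongs to $V$. The left sides span $V$ modulo constants. Hence $V$ is spanned by integer valued functions, which proves the first claim.

The fitted values of $x^{f(\omega)-f(\omega')}$ are rational in $u$, and therefore so is the fitted $x$. Restrict $u$ to a general $d$-dimensional affine subspace of the simplex, parametrized by the empirical mean $m$ of $f$. We get a rational map $R$ with $\mu(R(m))=m$. Since the dimensions are equal, $\mu$ is birational. □

## 3 Partition Functions of Degree One

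Let $P$ be the Newton polytope of $Z$. The *face polynomial* of a face of $P$ is the sum of the terms of $Z$ whose exponents lie on that face. We call a real Laurent polynomial *positive* if all its face polynomials, including itself, are positive on $\Delta$. A polynomial with positive coefficients is positive.

Face polynomials in a given direction are multiplicative. It follows that products and face polynomials of positive polynomials are positive, and so are their real divisors, up to sign.

The *width* of $Z$ in the direction $\nu\in\mathbf Z^d$ is $\max_P\nu-\min_P\nu$. If it is zero for some $\nu\neq0$, then $U$ has a factor $\mathbf C^*$ and $\delta(Z)=0$. So $P$ is $d$-dimensional whenever $\delta(Z)=1$. Through Proposition 5 we assume $d\ge1$.

We use the standard properties of perverse sheaves (Dimca [8]) and two theorems about them. For an irreducible closed subvariety $W$ of a torus, let $\operatorname{gdeg}W$ be the number of points in a general fiber of the projection from the conormal variety of $W$ to the space of invariant 1-forms. Let $K$ be a perverse sheaf on the torus.

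**(A)** (Franecki and Kapranov [10].) If $n_W\ge0$ is the multiplicity of the conormal variety of $W$ in the characteristic cycle of $K$, then $\chi(K)=\sum_W n_W\operatorname{gdeg}W$. In particular $\chi(K)\geq0$.

**(B)** (Gabber and Loeser [11]; see Liu et al. [19] for complex coefficients.) After $K$ is twisted by a general rank one local system, its cohomology vanishes outside degree zero. So if $\chi(K)=0$, the twisted cohomology vanishes entirely.

We also need the following familiar fact.

**(C)** If $\operatorname{gdeg}W=0$, then $W$ is invariant under a one-dimensional subtorus.

Indeed, the projection then has an image $B$ of positive codimension. As the conormal variety is Lagrangian, the fiber over a general $b\in B$ has the constant tangent space $(T_bB)^\perp\neq0$ in logarithmic coordinates. Each of its components therefore has a stabilizer of positive dimension. So a general point of $W$ lies on a coset, contained in $W$, of a one-dimensional subtorus $G$. There are countably many $G$, and each set $\{x:Gx\subset W\}$ is closed. One of these sets must be $W$.

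**Proposition 2.** (1) If $Z'$ divides $Z$, then $\delta(Z')\le\delta(Z)$.

(2) Suppose $Z$ is squarefree and $\delta(Z)=1$. Then there is an irreducible $W\subset T$ with $\operatorname{gdeg}W\ge1$ such that, near a general point of $W$, the hypersurface $Z=0$ has normal crossings and $W$ is the intersection of its branches.

**Proof.** (1) Only the distinct irreducible factors matter. Let $Z'=g_1\cdots g_l$, and let $g$ be a further irreducible factor. Embed $U'=\{Z'\ne0\}$ as a closed subvariety of $(\mathbf C^*)^{d+l}$ by $(x,g_1,\dots,g_l)$, and let $D'=U'\cap\{g=0\}$. Since $D'$ is a hypersurface in a smooth variety, $\mathbf C_{D'}[d-1]$ is perverse. By (A),

$$\delta(Z'g)=\delta(Z')+(-1)^{d-1}\chi(D')\ge\delta(Z')+\operatorname{gdeg}D'. \tag{4}$$

Adding the factors one at a time proves (1).

(2) Choose a minimal set $g_1,\dots,g_l$ of irreducible factors of $Z$ having no common nonzero direction of width zero. Let $D_i=\{g_i=0\}$. By minimality, there is $\nu_i$ in which $g_i$ has positive width and every other $g_j$ has width zero. Write $G_i=\{h^{\nu_i}:h\in\mathbf C^*\}$ for the corresponding subtorus, and define

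$$\phi:T\times(\mathbf C^*)^l\to T,\qquad \phi(x,h)=x\prod_i h_i^{\nu_i}.$$

This is a trivial fibration, and $g_i\circ\phi$ equals $g_i(xh_i^{\nu_i})$ up to a unit.

The variety $\tilde D_i=\{(x,h_i):g_i(xh_i^{\nu_i})=0\}$ is isomorphic to $D_i\times\mathbf C^*$, hence irreducible. Because $g_i$ has positive width in $\nu_i$, it is a finite étale cover over a dense open set of points $x\in T$. Over such a set, $\phi^{-1}(\bigcap D_i)$ is the fiber product of these covers. Take a component of the fiber product, and let $W$ be the closure of its image under $\phi$. Then $W$ is a component of $\bigcap D_i$, and the $dg_i$ are independent at its general point.

The chosen component dominates each $\tilde D_i$, so $W\prod_{j\ne i}G_j$ is dense in $D_i$. A one-dimensional subtorus preserving $W$ would thus preserve every $D_i$, and would give a common direction of width zero. So there is none, and $\operatorname{gdeg}W\ge1$ by (C).

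It remains to show that no other factor $g$ of $Z$ vanishes on $W$. Let $Z'=g_1\cdots g_l$. The extension by zero of $\mathbf C_{U'}[d]$ to $T$ is perverse, and its characteristic cycle contains the conormal variety of the normal crossing stratum $W$. Hence $\delta(Z')\ge1$. Since $\delta(Z'g)\le1$, inequality (4) gives $\operatorname{gdeg}D'=0$.

By (C), $D'$ is invariant under a subtorus of $(\mathbf C^*)^{d+l}$ with some direction $(\nu,n_1,\dots,n_l)$. Here $\nu\ne0$, because $U'$ is embedded as a graph. Passing to closures, $\{g=0\}$ is invariant under $h^\nu$, and $g_i(h^\nu x)=h^{n_i}g_i(x)$ on it. So $\{g=0\}\cap\bigcap D_i$ is invariant, and so is each of its components. If $g$ vanished on $W$, then $W$ would be one of these components, which is impossible. □

For $(m,k)\in\mathbf C^d\times\mathbf C$, let $t=(s,q)=(e^{2\pi im},e^{2\pi ik})$. The branches of $x^mZ^{-k}$ span a local system $\mathcal L_t$ on $U$. For $b\in\mathbf Z^{d+1}$ we write $t^b=e^{2\pi i\,b\cdot(m,k)}$.

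Call $t$ *clean* if $H_c^*(U,\mathcal L_t)\to H^*(U,\mathcal L_t)$ is an isomorphism. By Poincaré duality, this means that twisted homology maps isomorphically onto locally finite twisted homology, and it holds for $t$ if and only if it holds for $t^{-1}$. Since $U$ is affine, for clean $t$ these homology groups vanish outside degree $d$ and have dimension $\delta(Z)$ in degree $d$.

**Proposition 3.** (1) Every $t$ outside finitely many sets $\{t^b=1\}$, $b\ne0$, is clean.

(2) If $Z$ is squarefree and $\delta(Z)=1$, then for each $q\ne1$, the point $(s,q)$ is clean for general $s$.

**Proof.** (1) Take a smooth compactification $\bar U$ with simple normal crossing boundary, on which $x_1,\dots,x_d,Z$ extend to maps into $\mathbf P^1$. The monodromy around a boundary divisor $E$ is $t^{b_E}$, where $b_E=(\operatorname{ord}_Ex,-\operatorname{ord}_EZ)$. We have $b_E\ne0$, because $U$ is closed in $(\mathbf C^*)^{d+1}$. By the Künneth formula, the derived direct image of $\mathcal L_t$ has zero stalk at every point of a divisor with nontrivial monodromy. So $t$ is clean if all $t^{b_E}\ne1$.

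(2) Let $j:U\to T$ be the inclusion. Let $\tilde T\subset\bar U$ be the complement of the divisors with $\operatorname{ord}_Ex\ne0$. It is proper over $T$. For general $s$, all the removed divisors have nontrivial monodromy. The same stalk computation, applied to the extension by zero of $\mathcal L_t$ to $\tilde T$, gives

$$H_c^*(U,\mathcal L_t)\cong H^*(T,j_!\mathcal L_t). \tag{5}$$

Since $j$ is affine, $j_!\mathcal L_{(1,q)}[d]$ and $Rj_*\mathcal L_{(1,q)}[d]$ are perverse. Both have Euler characteristic $\delta(Z)=1$. Let $K$ be the image of the natural map from the first to the second.

Near a general point of the variety $W$ in Proposition 2, the monodromy around every branch of $Z=0$ is $q^{-1}\ne1$. So the three perverse sheaves coincide there, and the characteristic cycle of $K$ contains the conormal variety of $W$. By (A), $\chi(K)\ge1$. The kernel and cokernel of the natural map then have Euler characteristic zero. By (B), their cohomology vanishes after twisting by a general $s$. Therefore $H^*(T,j_!\mathcal L_t)\cong H^*(U,\mathcal L_t)$, and (5) completes the proof. □

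Positivity enters in the next step. For $\nu\in\mathbf Z^d$, let

$$v(\nu)=\big(\nu,-\min_P\nu\big)\in\mathbf Z^{d+1}.$$

The affine function $a\mapsto v(\nu)\cdot(a,1)$ has minimum zero on $P$. Let $\Sigma$ be a unimodular simplicial fan refining the inner normal fan of $P$. We identify each cone with the set of its primitive ray generators $\rho$. Since $v$ is linear on every cone,

$$\Phi(t)=\sum_{\nu\in\mathbf Z^d}t^{v(\nu)}=\sum_{\sigma\in\Sigma}\ \prod_{\rho\in\sigma}\frac{t^{v(\rho)}}{1-t^{v(\rho)}}. \tag{6}$$

The series converges when all $|t^{v(\rho)}|<1$, and the last expression extends $\Phi$ to a rational function.

**Proposition 4.** Suppose $Z$ is positive and $\delta(Z)=1$. If $t$ is clean and $t^{v(\rho)}\ne1$ for all $\rho$, then $\Phi(t)\ne0$.

**Proof.** We compute the self-intersection number of $\Delta$ by the method of Kita and Yoshida [18]; see also Matsubara-Heo [20].

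For a maximal cone $\tau$, define coordinates $\xi_\rho$, $\rho\in\tau$, by $x^a=\prod_\rho\xi_\rho^{\rho\cdot a}$. The cubes $0<\xi_\rho\le1$, one for each $\tau$, tile $\Delta$. Write $Z=x^{a_\tau}Z_\tau(\xi)$, where $a_\tau$ is the vertex of $P$ corresponding to $\tau$. Then $Z_\tau$ is a polynomial. Its restrictions to coordinate subspaces are face polynomials of $Z$, up to monomials, so it is positive on the closed cube $[0,1]^d$. In these coordinates,

$$x^mZ^{-k}=Z_\tau(\xi)^{-k}\prod_{\rho\in\tau}\xi_\rho^{v(\rho)\cdot(m,k)}.$$

Let $S_\epsilon$ be the counterclockwise circle of small radius $\epsilon$, starting at $\epsilon$. Define

$$\gamma_t=\sum_\tau\ \prod_{\rho\in\tau}\Big([\epsilon,1]+\frac{S_\epsilon}{t^{v(\rho)}-1}\Big).$$

Each product is oriented compatibly with $\Delta$, and carries the branch of $x^mZ^{-k}$ continued from the principal branch on $\Delta$. The boundary terms at $\xi_\rho=\epsilon$ cancel by the choice of coefficients. Those at $\xi_\rho=1$ cancel between adjacent cones. So $\gamma_t$ is a compact twisted cycle in $U$. Letting $\epsilon$ decrease to zero shows that its locally finite class is the class of $\Delta$.

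We first show that $\gamma_t$ is not a boundary. Shift $(m,k)$ by an integer vector so that $\operatorname{Re}v(\rho)\cdot(m,k)>0$ for all $\rho$. If $\gamma_t$ were a boundary, Stokes' theorem and the limit $\epsilon\to0$ would give

$$\int_\Delta\frac{x^a}{Z^n}\cdot\frac{x^m}{Z^k}\,\frac{dx_1\cdots dx_d}{x_1\cdots x_d}=0\qquad\text{for all }n\ge0,\ a\in nP\cap\mathbf Z^d.$$

The functions $x^a/Z^n$ are real and bounded on $\Delta$, are closed under products, and generate the Borel sets. By the monotone class theorem, a finite complex measure that annihilates all of them is zero. But $x^mZ^{-k}$ vanishes nowhere. So the class of $\gamma_t$ is nonzero.

The same holds for $\gamma_{t^{-1}}$. As $t^{-1}$ is clean, $\Delta$ has a nonzero locally finite class with coefficients in $\mathcal L_{t^{-1}}$. The intersection pairing between these two homology groups is perfect, and both have dimension one. Therefore $\gamma_t\cdot\Delta\ne0$.

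To evaluate this number, deform $\Delta$ by replacing $\xi_\rho=e^{-r_\rho}$ with $e^{-r_\rho+i\eta\min(r_\rho,1)}$ in each cube. For small $\eta>0$, this is a proper deformation within $U$. The deformed cycle meets $\gamma_t$ once for each cone $\sigma\in\Sigma$. In a cube with $\tau\supset\sigma$, the point has $\xi_\rho=\epsilon e^{i\eta}$ for $\rho\in\sigma$, and $\xi_\rho=1$ otherwise.

Let $T_\sigma$ be the subtorus generated by the directions in $\sigma$. Near this point, both cycles are fibered over their images in $T/T_\sigma$. In logarithmic coordinates the images are $\mathbf R^{d-|\sigma|}$ and $(1-i\eta)\mathbf R^{d-|\sigma|}$. In the fiber over the origin, the cycles are a product of circles and a product of rays. So the local intersection sign is that of a product of $d$ crossings in $\mathbf C$, each with oriented directions $(1,1-i\eta)$ or $(i,1)$. Both kinds of crossing have sign $-1$, so the sign does not depend on $\sigma$. The two branches at the point have product one. Hence

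$$\gamma_t\cdot\Delta=\pm\sum_{\sigma\in\Sigma}\ \prod_{\rho\in\sigma}\frac1{t^{v(\rho)}-1}=\pm\Phi(t^{-1}).$$

The hypotheses are symmetric in $t$ and $t^{-1}$, so $\Phi(t)\ne0$ as well. □

**Proposition 5.** If $Z$ is positive and squarefree and $\delta(Z)=1$, then $Z$ has width one in some direction.

**Proof.** By Propositions 3(1) and 4, the zeros and poles of $\Phi$ lie in finitely many sets $\{t^b=1\}$. Therefore

$$\Phi(t)=c\,t^{b_0}\prod_{i\ge1}(1-c_it^{b_i})^{n_i}, \tag{7}$$

a finite product in which the $b_i$ are primitive, the $n_i$ are nonzero integers, and the factors define distinct hypersurfaces.

Choose a general point $o$ in the interior of the cone over $P\times\{1\}$, and write the factors so that $b_i\cdot o>0$. Let $\log|t|=-Ro$, coordinate by coordinate, with $R\to\infty$. Both the series (6) and the product over $i$ tend to 1, so $c\,t^{b_0}=1$. On a neighborhood of such a torus, with $R$ large, we can take logarithms:

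$$\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\Big(\sum_{\nu\ne0}t^{v(\nu)}\Big)^l=-\sum_in_i\sum_{l\ge1}\frac{c_i^l\,t^{lb_i}}{l}. \tag{8}$$

We compare the coefficients of $q=t^{(0,\dots,0,1)}$ in these Laurent series.

On the right, only factors of the form $1-c_iq$ contribute. By Propositions 3(2) and 4, $\Phi$ is finite and nonzero at the general point of $\{q=\zeta\}$ for every $\zeta\ne1$. So the only possible factor of this form is $1-q$.

This factor occurs with a positive exponent. To see this, set $q=1$ in (6) and multiply by $\prod_\rho(1-s^\rho)$, taken over all rays. The result is a Laurent polynomial, equal to the formal product of $\prod_\rho(1-s^\rho)$ and $\sum_{\nu\in\mathbf Z^d}s^\nu$. That product is zero. Thus $\Phi(s,1)\equiv0$, and the coefficient of $q$ on the right of (8) is negative.

So $q$ must appear on the left. There are nonzero $\nu_1,\dots,\nu_l$ with

$$v(\nu_1)+\dots+v(\nu_l)=(0,\dots,0,1).$$

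The affine functions $v(\nu_i)\cdot(a,1)$ are nonnegative on $P$ and add up to 1. Hence the width in the direction $\nu_1$ is at most one. It is a positive integer, so it equals one. □

**Remark.** Positivity is necessary. The polynomial

$$D=(1-x_1-x_2)^2-4x_1x_2, \tag{9}$$

which appears in Graf von Bothmer et al. [14], is irreducible and has $\delta(D)=1$, but its least width is two.

By a *change of coordinates* we mean a substitution $x_j\mapsto c_jx^{b_j}$, where $c_j>0$ and $b_1,\dots,b_d$ is a basis of $\mathbf Z^d$. It preserves positivity and degree. By a *positive monomial* we mean a monomial with a positive coefficient.

**Proposition 6.** Suppose $Z$ is positive and $\delta(Z)=1$. After a change of coordinates and division by a positive monomial, $Z=z^\kappa$ for a triangular grammar. The polynomials $z_1,\dots,z_d$ of this grammar are irreducible, and every nonterminal is reachable.

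**Proof.** We use induction on $d$, the case $d=0$ being trivial. Let $Z'$ be the squarefree part of $Z$, normalized to be real and positive. It has degree one. By Proposition 5, we may assume that

$$Z'=Z_0+x_dZ_1,$$

where $Z_0$ and $Z_1$ involve only $x_1,\dots,x_{d-1}$. They come from faces of the Newton polytope, so they are positive.

Project $U$ onto the first $d-1$ coordinates. Where $Z_0Z_1\ne0$, the fiber is $\mathbf C^*$ minus a point, with Euler characteristic $-1$. Elsewhere the fiber is $\mathbf C^*$ or empty, with Euler characteristic zero. Therefore, in dimension $d-1$,

$$\delta(Z_0Z_1)=\delta(Z')=1.$$

Apply the induction hypothesis to $Z_0Z_1$. By unique factorization, each of $Z_0$ and $Z_1$ is a positive monomial times a product of powers of $z_1,\dots,z_{d-1}$. Take out their common factors, and absorb the ratio of the two monomials into $x_d$. Up to a positive monomial,

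$$Z'=z^{\kappa'}\big(x_dz^{\alpha_d}+z^{\beta_d}\big),$$

with $z^{\alpha_d}$ and $z^{\beta_d}$ coprime. The last factor is irreducible, and we call it $z_d$. Since $Z$ and $Z'$ have the same irreducible factors, $Z$ is a positive monomial times some $z^\kappa$. If $A_j$ were not reachable, $z^\kappa$ would not involve $x_j$, and its degree would be zero. □

## 4 Maximum-Likelihood (ML) Estimation in Closed Form

We consider two cases, according to the size of $\Omega$.

**Case One:**

Here $\Omega$ is finite. This case includes all discrete log-linear models on finite sets. It also includes the ML type estimate of Chi [2] for fully observed trees, for each fixed set of observed sentences.

**Proposition 7.** For a Gibbs model (1) on a finite set, the following are equivalent.

(a) The ML estimate is rational.

(b) The model is equivalent to the PCFG model of a non-recursive context-free grammar.

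(c) The model is equivalent to the PCFG model of a triangular grammar.

When they hold, the model has $d$ free parameters $\theta_j\in(0,1)$, and there are integer valued statistics $X_1,\dots,X_d$, affinely equivalent to $f$, such that

$$X_j\mid X_{j+1},\dots,X_d\ \sim\ \mathrm{Binomial}(M_j,\theta_j), \tag{10}$$

with $M_j$ given by (2). The ML estimate is

$$\hat\theta_j=\frac{\sum_\omega u(\omega)X_j(\omega)}{\sum_\omega u(\omega)M_j(\omega)}. \tag{11}$$

**Proof.** Suppose (a) holds. By Proposition 1, the polynomial $Z$ of the model has degree one, and it has positive coefficients. The distribution of $f$ at the parameter $x$ is obtained by dividing each term of $Z$ by $Z(x)$. Changes of coordinates and multiplication by positive monomials therefore give equivalent models. By Proposition 6 we may take $Z=z^\kappa$, and (c) follows from (3).

In the resulting PCFG, the $M_j$ occurrences of $A_j$ are expanded independently. This gives (10), and maximizing the product of the binomial likelihoods gives (11).

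Clearly (c) implies (b). Finally, (b) implies (a), because the ML estimate of a PCFG is given by relative frequencies. □

**Remark.** It matters that every rule in (b) has its own probability. With tied weights, any finite model can be written as a grammar with one rule for each parse. Note also that the grammar in (b) need not be the context-free backbone of the original feature based grammar.

We can now say which sets of feature values admit a closed form estimate for some choice of the weights. A *Nakajima polytope* is a polytope of the form

$$P=\{a\in\mathbf R^d:\ 0\le a_j\le M_j(a_{j+1},\dots,a_d),\ j=1,\dots,d\}, \tag{12}$$

where each $M_j$ is an integer affine function that is nonnegative, and not identically zero, on the polytope defined by the inequalities with larger indices. These polytopes arose in Nakajima's classification of toric complete intersection singularities [21]; see Dais et al. [6]. A set $\mathcal A\subset\mathbf Z^d$ with weights $w_a>0$ has *rational linear precision* if the mean map of $\sum w_ax^a$ is birational.

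**Corollary 1.** Let $\mathcal A\subset\mathbf Z^d$ be a finite set whose differences generate $\mathbf Z^d$. It has rational linear precision for some positive weights if and only if, after an affine automorphism of $\mathbf Z^d$, it is the set of all lattice points of a Nakajima polytope. The weights are then

$$w_a=\prod_{j=1}^d\binom{M_j(a)}{a_j}, \tag{13}$$

and they are unique up to a factor $c\,x^a$ with $c>0$ and $x\in\Delta$.

**Proof.** Necessity follows from Proposition 6 and (10). Conversely, on any Nakajima polytope, (10) defines the Gibbs model with weights (13), and its ML estimate is (11).

For uniqueness, we must show that (13) depends on $P$ alone, and not on the description (12). Let $S$ be the set of integer affine functions that are nonnegative on $P$. Each of them is uniquely of the form $na_1+v'$ with $n\ge0$, or $n(M_1-a_1)+v'$ with $n\ge1$, where $v'\in S$ does not involve $a_1$. By induction, with $\mathbf 1$ denoting the constant function,

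$$\sum_{v\in S}t^v=\frac1{1-t^{\mathbf 1}}\prod_{j=1}^d\frac{1-t^{M_j}}{(1-t^{a_j})(1-t^{M_j-a_j})}.$$

The exponents in an expansion $\prod_{v\in S\setminus\{0\}}(1-t^v)^{n_v}$ are unique, as one sees by ordering the $v$ by their values at an interior point of $P$. So they depend only on $P$, and (13) equals $\prod_v(v(a)!)^{n_v}$. □

In particular, if a model with $d$ parameters has a rational ML estimate, the convex hull of its feature values has at most $2d$ facets.

For a facet $F$ of a $d$-dimensional lattice polytope $P$, let $h_F$ be the lattice distance to $F$. Given positive weights on the lattice points of $P$, Clarke and Cox [4] speak of *strict linear precision* if, for every interior point $m$, the distribution proportional to $w_a\prod_Fh_F(m)^{h_F(a)}$ has mean $m$. They conjectured the following.

**Corollary 2.** A lattice polytope with strict linear precision is, up to a lattice automorphism and a translation, a product of dilated standard simplices.

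**Proof.** Write $\ell'$ for the gradient of an affine function $\ell$. By assumption, the mean map has the rational inverse $x=\prod_Fh_F(m)^{h_F'}$, so Proposition 6 applies. By (10) and (11), the inverse is also given, up to constants, by $\prod_\ell|\ell(m)|^{\ell'}$, where $\ell$ runs over the functions $m_j$, $M_j-m_j$ and $-M_j$.

Call $m_j$ and $M_j-m_j$ the rule functions. They have primitive gradients, and no two of them are proportional. Suppose $M_j$ is not constant, and compare the orders of the two formulas along the hyperplane $M_j=0$. The signed functions that vanish there must add up to zero or to some $h_F$. So one of them is a rule function $L$. The others are of the form $-M_i=-n_iL$ with integers $n_i\ge1$, and $1-\sum n_i\ge0$. Thus $M_j=L$, and no other $M_i$ equals $L$.

Now impose the inequalities (12) in the order $j=d,\dots,1$. A constant $M_j$ adds a new factor $[0,M_j]$. A nonconstant $M_j$ splits one barycentric coordinate of an existing factor into two. At each step we have a product of dilated standard simplices. □

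**Case Two:**

Here $\Omega$ is infinite, and $\lambda$ is restricted to the set on which the sum in (1) converges. We call the estimate rational if the fitted $e^{\lambda_i}$ are rational in the empirical mean of $f$. We do not classify these models. The next example shows that Proposition 7 does not extend to them, even if recursive grammars are allowed.

**Proposition 8.** Let $\Omega$ consist of the pairs of words over a two-letter alphabet in which the second word is a rearrangement of the first. Let $w\equiv1$, and let $f_1,f_2$ count the two letters in the first word. The ML estimate is rational, but the model is not equivalent to the PCFG model of any context-free grammar.

**Proof.** With $D$ as in (9), the generating function of the Legendre polynomials gives

$$Z=\sum_{i,j\ge0}\binom{i+j}{i}^2x_1^ix_2^j=D^{-1/2},\qquad \sqrt{x_1}+\sqrt{x_2}<1.$$

The means are $m_1=x_1(1-x_1+x_2)/D$ and $m_2=x_2(1+x_1-x_2)/D$. Substitution shows that

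$$x_i=\frac{m_i(m_i+\frac12)}{(m_1+m_2+1)(m_1+m_2+\frac12)},\qquad i=1,2. \tag{14}$$

Now take a PCFG model with two free parameters. Apart from nonterminals with a single rule, the grammar has one nonterminal with three rules, or two with two rules each. The relative frequency formula then gives $x=\prod_\ell|\ell(m)|^{\ell'}$, up to constants, where $\ell$ runs over the rule counts and the negatives of the nonterminal counts. These are at most six affine functions, and their sum is zero.

Formula (14) has zeros or poles on six distinct lines. The orders along these lines force the functions to be

$$m_1,\quad m_1+\tfrac12,\quad m_2,\quad m_2+\tfrac12,\quad -(m_1+m_2+1),\quad -(m_1+m_2+\tfrac12).$$

Their sum is $-\frac12$, a contradiction. □

## 5 Pseudo-Likelihood (PL) Estimation in Closed Form

Now let $\Omega$ be countable, and suppose each sentence $y$ has a finite set $\Omega(y)$ of parses. For parsing, one needs only the conditional distributions

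$$p_\lambda(\omega\mid y)=\frac{w(\omega)e^{\lambda\cdot f(\omega)}}{Z_y(\lambda)},\qquad Z_y(\lambda)=\sum_{\omega\in\Omega(y)}w(\omega)e^{\lambda\cdot f(\omega)}.$$

The PL estimate of Chi [2] maximizes $\sum_y\sum_{\omega\in\Omega(y)}u(\omega)\log p_\lambda(\omega\mid y)$. We call it rational if, for every finite set of sentences, the fitted conditional probabilities of their parses are rational functions of the positive counts of those parses.

In this setting the language may be infinite. The condition for a closed form is that a single triangular grammar accounts for the ambiguity of every sentence.

**Proposition 9.** The PL estimate is rational if and only if there are rules of a triangular grammar with $d\le N$ nonterminals, linearly independent vectors $B_1,\dots,B_d\in\mathbf R^N$, and constants $c_j>0$, with the following property. For every sentence $y$, there are a start string $\kappa_y$, a vector $b_y\in\mathbf R^N$, and a constant $C_y>0$ such that

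$$Z_y(\lambda)=C_y\,e^{\lambda\cdot b_y}\,z^{\kappa_y}(x),\qquad x_j=c_je^{\lambda\cdot B_j}. \tag{15}$$

The PL estimate is then the relative frequency estimate (11), with the counts pooled over all the sentences.

**Proof.** Suppose (15) holds. Given $y$, the vector $f$ is distributed as $b_y+\sum X_jB_j$, where $X$ comes from the PCFG started at $\kappa_y$. The rule probabilities $\theta$ are the same for all $y$, and they range over $(0,1)^d$. The pseudo-likelihood is therefore a product of binomial likelihoods, maximized by (11). Nonterminals that cannot be reached from the observed sentences do not affect the fitted probabilities.

Conversely, suppose the PL estimate is rational, and let $Y$ be a finite set of sentences. Choose positive integers $n_y$, $y\in Y$, such that the rational formulas are defined for general counts with sentence totals $n_y$. This is possible because the positive integer vectors are Zariski dense.

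Consider the finite Gibbs model on $\prod_{y\in Y}\Omega(y)^{n_y}$, in which weights are multiplied and features are added. Its ML estimate is a product of PL estimates computed from the normalized marginal counts, so it is rational. By Proposition 1, the differences of feature vectors within the sentences of $Y$ generate a lattice $\Lambda(Y)$. After removing an exponential factor, each $Z_y$ is a Laurent polynomial with exponents in $\Lambda(Y)$. As the degree ignores multiplicities,

$$\delta\Big(\prod_{y\in Y}Z_y\Big)=1. \tag{16}$$

Choose $Y_0$ so that the rank $d$ of $\Lambda(Y_0)$ is as large as possible. For $Y\supset Y_0$, the torus of $\Lambda(Y)$ covers the torus of $\Lambda(Y_0)$, and the number of sheets is the index of $\Lambda(Y_0)$ in $\Lambda(Y)$. On the covering torus, the degree of $\prod_{y\in Y_0}Z_y$ equals this index. By (16) and Proposition 2(1), the index is one. So all the $Z_y$ are Laurent polynomials on the same $d$-dimensional torus.

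By (16) and Proposition 6, for each finite $Y\supset Y_0$ the product $\prod_{y\in Y}Z_y$ has at most $d$ distinct irreducible factors. Choose $Y$ with the largest number of them, and take the triangular grammar that Proposition 6 gives for this product. No further sentence can contribute a new factor. Hence every $Z_y$ is a positive monomial times a product of powers of $z_1,\dots,z_d$, which is (15). □
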